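\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Circle}{\Phi_{\mathrm{circle}}}
\newcommand{\Bounce}{\Phi_{\mathrm{bounce}}}

\title{The order of the Haar-Weave-Metropolis kernel\\
for high-dimensional Student distributions}
\author{Claude}
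\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Haar-Weave-Metropolis kernel of Kamatani and Song adds a gradient bounce to a Haar mixture of normal proposals. We ask how much the bounce gains in high dimension, and how much another transform could gain in its place. The target is a centred $d$-dimensional Student distribution whose scale matrix has bounded condition number, and we count the iterations that a stationary chain needs to integrate every bounded function. Suppose that the spectrum of the scale matrix does not concentrate on two points. Then the kernel with one bounce needs at least order $d^{5/3}$ iterations for every fixed step size, because it almost conserves a modified potential. It needs at least order $d^{4/3}$ with a random step size, and at least order $d$ with any transform allowed by the construction. All three bounds are attained when the scale matrix has $m\ge3$ fixed eigenvalues with multiplicities proportional to $d$. For these targets, tossing a coin between two step sizes is polynomially faster than the best single step size. For $m=2$, one bounce already attains order $d$. The lower bound $d^{5/3}$ also holds for the one-bounce Weave-Metropolis kernel with step size at most $\pi/4$, on normal targets with the same spectral condition. That kernel is therefore slower than random-walk Metropolis.
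\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Markov chain, Haar measure, high-dimensional asymptotics, lower bound}

\section{Introduction}

Posterior distributions are often high-dimensional, heavy-tailed and anisotropic at the same time. For spherical heavy-tailed targets, the effect of the dimension $d$ on Markov chain Monte Carlo is well understood. The random-walk Metropolis kernel needs order $d^2$ iterations \citep{K14}, whereas order $d$ suffices for the mixed preconditioned Crank--Nicolson kernel (\textsc{mpcn}), which averages the scale of the proposal against the Haar measure \citep{K18}. In practice, preconditioning leaves some anisotropy, and one hopes that the gradient will deal with it.

With this aim, \citet{KS} combined the Haar mixture with deterministic transforms. The transform has to preserve a whole scale family of normal distributions. Their Weave transform does so by placing a reflection of the velocity between two rotations through an angle $h$. They showed that one step changes the potential energy by $O(h^2)$ and found the limit of the trajectory as $h\to0$, both in fixed dimension. Their experiments, with one bounce per iteration, favour the resulting Haar-Weave-Metropolis kernel. The closest relative of this kernel is the Hug kernel of \citet{LS}, whose accuracy as an integrator is analysed by \citet{AS}. To our knowledge, the dependence of the Weave kernels on the dimension has not been determined.

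In this paper we determine it for a class of elliptical Student distributions, and we find the limit of what the construction can achieve for them. Table \ref{tab} summarises the results. The lower bounds in its last column need no block structure: they hold whenever the condition number is bounded and the spectrum does not concentrate on two points. Under that condition, trajectories of $L$ bounces with a fixed step size also cost at least order $d^{5/3}$ gradient evaluations, provided that $L|h|$ is below a constant.

\begin{table}[ht]
\centering
\caption{Order of the number of iterations (Definition \ref{def:order}) for a centred Student target whose scale matrix has $m$ fixed eigenvalues, with multiplicities proportional to $d$.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Transform used with the Haar mixture & $m=2$ & $m\ge3$\\
\midrule
No bounce (\textsc{mpcn}), any step size & at least $d^2$ & at least $d^2$\\
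One bounce, best fixed step size & $d$ & $d^{5/3}$\\
One bounce, best random step size & $d$ & $d^{4/3}$\\
Best admissible transform & $d$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $5/3$ is the main point. The acceptance rate allows $h\asymp d^{-1/6}$, as for the Langevin algorithm \citep{RR}. At this step size the potential changes by order one per iteration and has standard deviation of order $\sqrt d$, which suggests that it equilibrates in order $d$ iterations. This is misleading. There is a modified potential, of the same standard deviation, which changes only by order $h^2$. It needs $d/h^4\asymp d^{5/3}$ iterations. Since the modification depends on $h$, two different step sizes together remove the obstruction.

Several of the ingredients have precedents. Modified energies are standard for symplectic integrators \citep{HLW}, and a gradient reflection appears as a leap-frog kick with a fluctuating coefficient in the molecular dynamics of \citet{NVU}. \citet{Neal} and \citet{KS} recommend a random step size as a protection against periodicity. Random step sizes in Metropolis--Hastings kernels are studied by \citet{GLR} and \citet{Qin}; in the latter, occasional small steps release the Langevin algorithm from points of low acceptance. The mechanism here is different. Each of our two step sizes has a non-vanishing acceptance rate, and each is slow when used alone.

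Section \ref{sec:setting} fixes the kernels, the targets and the measure of cost. Section \ref{sec:universal} proves the bound for all transforms. Section \ref{sec:weave} expands the Weave transform in high dimension and constructs the modified potential. The lower bounds for the Weave kernels follow in Section \ref{sec:lower}, and the matching upper bounds in Section \ref{sec:upper}.

\subsection{Notation}

The normal and Student distributions on $\R^d$ are denoted by $\mathcal N_d(\mu,\Sigma)$ and $\mathcal T_d(\nu,\mu,\Sigma)$, and $\mathcal G(a,b)$ is the gamma distribution with shape $a$ and rate $b$. We use $|\cdot|$ for Euclidean and operator norms, and identify a scalar with that multiple of the identity matrix. If $x'$ is proposed from $x$, then $\Delta F=F(x')-F(x)$. Constants $C$, and those implied by $O(\cdot)$, may depend on the sequence of targets but not on $d$, $h$ or $L$, unless stated otherwise. The dimension is always taken sufficiently large.

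\section{Kernels, targets and order of convergence}\label{sec:setting}

\subsection{Haar mixture and Weave kernels}

We recall the construction of \citet[Section 4]{KS}. Let $\mu_g=\mathcal N_d(0,g^{-1}I_d)$ for $g>0$, and let $\kappa(x,v)=(x,-v)$. We call a transform $\Phi$ of $\R^{2d}$ \emph{admissible} if it is $(\mu_g^{\otimes2},\kappa)$-reversible for every $g$. This means that the pair $(z,\kappa\circ\Phi(z))$ is exchangeable when $z\sim\mu_g^{\otimes2}$. It suffices that $\Phi$ preserves the Lebesgue measure and $|z|$, and that $\kappa\circ\Phi$ is an involution.

\begin{definition}[Augmented Haar--Metropolis kernel]\label{def:haar}
Let $\Pi(\dif x)\propto e^{-U(x)}|x|^{-d}\dif x$ and let $\Phi$ be admissible. From $x$, draw $g\sim\mathcal G(d/2,|x|^2/2)$ and $v\sim\mu_g$, and put $(x',v')=\Phi(x,v)$. Move to $x'$ with probability $\alpha=\min\{1,e^{-\Delta U}\}$, and otherwise stay at $x$.
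\end{definition}

\begin{definition}[Weave kernels]
Write $c=\cos h$, $s=\sin h$ and $\xi=\nabla U$. Let
\[
\Circle(x,v)=(cx+sv,-sx+cv),\qquad
\Bounce(x,v)=\Bigl(x,\;v-2\frac{\xi(x)^\top v}{|\xi(x)|^2}\,\xi(x)\Bigr),
\]
with $\Bounce=\kappa$ where $\xi$ vanishes or is undefined. The Weave transform is $\phi_h=\Circle\circ\Bounce\circ\Circle$. The Haar-Weave-Metropolis kernel is the kernel of Definition \ref{def:haar} with $\Phi=\phi_h^L$. The Weave-Metropolis kernel is defined in the same way, except that $g=1$ and $\Pi(\dif x)\propto e^{-U(x)}\mu_1(\dif x)$.
\end{definition}

Omitting the bounce gives \textsc{mpcn}. A \emph{fixed} step size may depend on $d$ and on the target. A \emph{random} step size is drawn afresh at each iteration, independently of the past, from a law that may depend on $d$ and on the target. All these kernels are $\Pi$-reversible.

\subsection{Target distributions}

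Fix $\nu>0$ and $\Lambda>1$. Let $A=A_d$ be a symmetric matrix with spectrum in $[\Lambda^{-1},\Lambda]$. We write $f$ for the matrix $f(A)$, and put $\tau(f)=d^{-1}\operatorname{tr}f(A)$. Except in Theorem \ref{thm:normal}, the target is
\begin{equation}\label{eq:target}
\Pi=\mathcal T_d(\nu,0,A^{-1}),\qquad
U(x)=\frac{\nu+d}{2}\log(\nu+x^\top Ax)-d\log|x|,\qquad \tau(1/A)=1 .
\end{equation}
The last condition is a normalisation, since multiplying $A$ by a constant only rescales the Haar-Weave chain. The matrix $A$ represents the anisotropy left after preconditioning.

\begin{definition}[Spread and block spectra]
The sequence $(A_d)$ is \emph{spread} if $\liminf_d\inf_p\tau(p^2)>0$, where $p$ runs over the monic quadratic polynomials. It has \emph{$m$ blocks} if $A_d$ has fixed distinct eigenvalues $a_1,\dots,a_m$ with multiplicities $p_1d,\dots,p_md$, for fixed positive rationals $p_i$. In that case $d$ runs over the values for which these multiplicities are integers.
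\end{definition}

A sequence is spread if its spectral distribution has a limit with at least three points in its support. In particular, a sequence with $m\ge3$ blocks is spread.

\subsection{Order of convergence}

We use a version of the weak consistency of \citet{K18} that is uniform in the integrand. Let $x_0,x_1,\dots$ be the stationary chain with kernel $P=P_d$, and let
\[
\err_d(N)=\sup_{|F|\le1}\E\Bigl[\Bigl(\frac1N\sum_{n=0}^{N-1}F(x_n)-\int F\,\dif\Pi\Bigr)^2\Bigr].
\]

\begin{definition}[Order]\label{def:order}
The kernels have \emph{order at least} $T_d$ if there is $C$ such that $\err_d(N)\ge1/C$ for all large $d$ and all $N\le T_d/C$. They have \emph{order at most} $T_d$ if $\err_d(N_d)\to0$ whenever $N_d/T_d\to\infty$. They have \emph{order} $T_d$ if both hold.
\end{definition}

Let $\Dir(F)=\frac12\E[(F(x_1)-F(x_0))^2]=\frac12\E[\alpha(\Delta F)^2]$ be the Dirichlet form. The following criteria are of a standard kind. The second is a qualitative weak Poincar\'e inequality \citep[see][]{ALPW23}.

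\begin{lemma}\label{lem:criteria}
Let $P_d$ be $\Pi$-reversible, and let $F_d$ denote functions with $|F_d|\le1$.
\begin{enumerate}
\item If some sequence satisfies $\Var F_d\ge1/C$ and $\Dir(F_d)\le C/T_d$, then the order is at least $T_d$.
\item If $T_d\Dir(F_d)\to0$ implies $\Var F_d\to0$ for every sequence, then the order is at most $T_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $1-t^n\le n(1-t)$ on $[-1,1]$, the spectral theorem gives $\Cov(F,P^nF)\ge\Var F-n\Dir(F)$. Hence $\err_d(N)\ge\Var F_d-N\Dir(F_d)$, which proves the first part.

For the second, let $|F|\le1$ and $F^{(K)}=K^{-1}\sum_{n<K}P^nF$. Then $|F^{(K)}|\le1$ and $\Dir(F^{(K)})=K^{-1}\int F^{(K)}(F-P^KF)\,\dif\Pi\le2/K$. The mean square error for $F$ is at most
\[
\frac2{N^2}\sum_{K=1}^NK\Cov(F,F^{(K)})\le\frac2{N^2}\sum_{K=1}^NK\,(\Var F^{(K)})^{1/2}.
\]
For $\epsilon>0$, the terms with $K\le\epsilon N$ contribute at most $2\epsilon^2$. If $N/T_d\to\infty$, the variances in the other terms tend to zero uniformly in $F$ and $K$, by hypothesis.
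\end{proof}

All our lower bounds come from the first part. They therefore also show that the spectral gap is $O(1/T_d)$.

\section{Lower bound for all admissible transforms}\label{sec:universal}

From now on $\E$ refers to one iteration from $x\sim\Pi$, and $z=(x,v)$. The law of $(g,z)$ is proportional to $e^{-U(x)}\mu_g^{\otimes2}(\dif z)\,\dif g/g$. Since $\alpha e^{-U(x)}$ is symmetric in $x$ and $x'$, admissibility gives
\begin{equation}\label{eq:symmetry}
\E[\alpha\,F(g,\kappa\circ\Phi(z))]=\E[\alpha\,F(g,z)]\le\E[F(g,z)]\qquad(F\ge0).
\end{equation}
Thus an accepted proposal is as typical as the starting point. We will use the representation
\begin{equation}\label{eq:representation}
x=\frac{\sqrt\nu}{\chi_\nu}A^{-1/2}G,\qquad g=\frac{\chi_d^2}{|x|^2},\qquad v=\frac{|x|}{\chi_d}G',
\end{equation}
where $G,G'\sim\mathcal N_d(0,I_d)$ and the chi-squared variables $\chi_\nu^2,\chi_d^2$ are independent. Put
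\[
S(x)=\log(|x|^2/d).
\]
By (\ref{eq:representation}), $S$ converges in law to $\log(\nu/\chi_\nu^2)$, so that $\Var(\tanh S)\ge1/C$.

The next proof follows the familiar principle that data augmentation is slow when the auxiliary variable is informative about the state \citep{LWK}.

\begin{theorem}\label{thm:universal}
For the target (\ref{eq:target}), every sequence of augmented Haar--Metropolis kernels, or of mixtures of such kernels, has order at least $d$.
\end{theorem}

\begin{proof}
Let $F(g,z)=\log(g|x|^2)-\E\log\chi_d^2$. Then $\Delta S=F(g,\kappa\circ\Phi(z))-F(g,z)$. By (\ref{eq:symmetry}) applied to $F^2$,
\[
\E[\alpha(\Delta S)^2]\le4\Var(\log\chi_d^2)=4\sum_{n\ge0}(n+d/2)^{-2}\le\frac8{d-2}.
\]
Hence $\Dir(\tanh S)\le4/(d-2)$. The same holds for mixtures, because $\Dir$ is linear in the kernel. Lemma \ref{lem:criteria} completes the proof.
\end{proof}

\section{The Weave transform in high dimension}\label{sec:weave}

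Let $B=A-1$, and let $(f,f')=\tau(ff'/A)$. Then $(1,1)=1$ and $(B,1)=0$. Put
\begin{equation}\label{eq:q}
\beta=(B,B)=\tau(B),\qquad q=B^2-\beta-\frac{(B^2,B)}{\beta}B,\qquad\sigma=(q,q)^{1/2}.
\end{equation}
The polynomial $q$ is the monic quadratic that is orthogonal to $1$ and $B$. In this section $(A_d)$ either is spread or has two blocks. In both cases $\beta\ge1/C$. In the first case $\sigma\ge1/C$, and in the second $q(A)=0$.

\subsection{Deviation from the typical state}

Let $\mathcal A$ be the Banach algebra of power series $f(a)=\sum_jf_ja^j$ with norm $\|f\|=\sum_j|f_j|(2\Lambda)^j$. Given $z=(x,v)$, we normalise all inner products by the starting point, so that $\ip{y}{y'}=y^\top y'/|x|^2$. Define three elements of the dual space $\mathcal A^*$ by
\[
X[f]=\ip x{fx}-\tau(f/A),\qquad Y[f]=\ip x{fv},\qquad V[f]=\ip v{fv}-\tau(f).
\]
The \emph{deviation} of $z$ is
\[
\omega(z)=(X,Y,V,|x|^{-1},d^{-1/2})\in(\mathcal A^*)^3\times\R^2 .
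\]
Let $\eta=\eta(z)$ be its norm, that is, the sum of the norms of the five components. Let $\hat\eta=\max\{\eta(z),\eta(\Phi(z))\}$.

\begin{lemma}\label{lem:moments}
For every $p\ge1$ we have $\E[\eta^p]\le C_pd^{-p/2}$. For every admissible $\Phi$ we have $\E[\alpha\hat\eta^p]\le2C_pd^{-p/2}$.
\end{lemma}

\begin{proof}
Suppose that $|f(A)|\le1$. By (\ref{eq:representation}),
\[
X[f]=\frac{G^\top\{f-\tau(f/A)\}A^{-1}G}{G^\top A^{-1}G},\qquad
Y[f]=\frac{(x/|x|)^\top fG'}{\chi_d},\qquad
V[f]=\frac{G'^\top fG'-\tau(f)\chi_d^2}{\chi_d^2}.
\]
The first and third numerators are centred sums of $O(d)$ independent chi-squared variables with bounded weights, so their $L^{2p}$ norms are $O(\sqrt d)$. The second is conditionally normal with variance at most one. The reciprocals of $\chi_d^2$ and $G^\top A^{-1}G$ have $L^{2p}$ norms $O(1/d)$. Hence the three ratios, and also $|x|^{-1}$, have $L^p$ norms $O(d^{-1/2})$. Now use $\|X\|\le\sum_j2^{-j}|X[(A/\Lambda)^j]|$, and the same bound for $Y$ and $V$. The second claim follows from (\ref{eq:symmetry}), since $\eta\circ\kappa=\eta$.
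\end{proof}

\subsection{One step}

Let $(y,w)=\Circle(x,v)$ and $(x',v')=\phi_h(x,v)$. The gradient $\xi(y)$ is a positive multiple of $My$, where
\begin{equation}\label{eq:b}
M=A-b,\qquad b=\frac{\ip y{Ay}+\nu|x|^{-2}}{(1+\nu/d)\ip yy}.
\end{equation}
Note that $b$ depends on $y$ only. Put
\begin{equation}\label{eq:lambda}
\lambda=\frac{\ip w{My}}{\ip y{M^2y}},\qquad u=w-\lambda My,\qquad
e[f]=\ip u{fy}=\ip w{fy}-\lambda\ip y{fMy}.
\end{equation}
Thus $u$ is the part of $w$ orthogonal to the gradient, and $e[M]=0$. The two ends of the step are
\begin{equation}\label{eq:ends}
\begin{aligned}
x&=(c-s\lambda M)y-su,& v&=(s+c\lambda M)y+cu,\\
x'&=(c-s\lambda M)y+su,& -v'&=(s+c\lambda M)y-cu .
\end{aligned}
\end{equation}
In particular, replacing $z$ by $\kappa\circ\phi_h(z)$ keeps $y$ and $\lambda$ and changes the sign of $u$. From (\ref{eq:ends}),
\begin{equation}\label{eq:increments}
\begin{aligned}
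\ip{x'}{fx'}-\ip x{fx}&=4s\,e[f(c-s\lambda M)],\\
\ip{x'}{fv'}+\ip x{fv}&=2\,e[f(c^2-s^2-2sc\lambda M)],\\
\ip{v'}{fv'}-\ip v{fv}&=-4c\,e[f(s+c\lambda M)].
\end{aligned}
\end{equation}
Taking $f=1$ in the first line gives
\begin{equation}\label{eq:rho}
\rho:=|x'|^2/|x|^2=1+4sc\,e[1].
\end{equation}
Finally, with $D=c^2/A+s^2=(1+s^2B)/A$,
\begin{equation}\label{eq:gram}
\begin{aligned}
\ip y{fy}&=\tau(fD)+(c^2X+2scY+s^2V)[f],\\
\ip w{fy}&=sc\,(f,B)+\bigl((c^2-s^2)Y+sc(V-X)\bigr)[f].
\end{aligned}
\end{equation}

These formulae express $b$, $\lambda$, $e$, $\rho$ and the new deviation $\omega(\phi_h(z))=:\Omega(h,\omega)$ in terms of $(h,\omega)$. We use them as definitions on a neighbourhood of $0$ in $(\mathcal A^*)^3\times\R^2$, with $\eta=\|\omega\|$. A bar denotes the value at $\omega=0$.

\begin{lemma}\label{lem:onestep}
Let $k=\beta/\tau(\bar M^2D)$. Then $1/C\le k\le C$ and $k=1+O(s^2)$. Moreover,
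\begin{gather}
\bar b=1+s^2\beta,\qquad\bar\lambda=ksc,\qquad\bar e[f]=-ks^3c\,(f,q),\label{eq:bars}\\
k\bar M(1+s^2B)=B+ks^2q.\label{eq:poly}
\end{gather}
There is $\eta_*>0$ such that $b,\lambda,e,\rho,\Omega$ and their first two derivatives in $(h,\omega)$ are bounded on $\{\eta\le\eta_*\}$, uniformly in $d$ and $h$, and $\rho\ge1/2$ there. On this set, for $|h|\le1$ and $\|f\|\le C$,
\begin{align}
b-\bar b&=(c^2X+2scY+s^2V)[\bar M]+O(\eta^2),\label{eq:bexp}\\
\lambda-\bar\lambda&=Y[B]/\beta+O(|h|\eta+\eta^2),\label{eq:lexp}\\
e[f]&=-h^3(f,q)+Y[f]-Y[B](f,B)/\beta+O(|h|^5+|h|\eta+\eta^2).\label{eq:eexp}
\end{align}
\end{lemma}

\begin{proof}
We have $\tau(D)=1$, so $\bar b=\tau(AD)=1+s^2\beta$ and $\tau(\bar MD)=0$. Also $\tau(\bar M^2D)\ge(\bar M,\bar M)/\Lambda\ge\beta/\Lambda$. This trace is a polynomial in $s^2$ with bounded coefficients and constant term $\beta$, which gives the claims on $k$. Since $(\bar M,B)=\beta$, we obtain $\bar\lambda=ksc$ and
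\[
\bar e[f]=sc\,\bigl(f,\;B-k\bar M(1+s^2B)\bigr).
\]
The polynomial $B-k\bar M(1+s^2B)$ is orthogonal to $1$ because $\tau(\bar MD)=0$, and to $\bar M$ by the choice of $k$. Its coefficient of degree two is $-ks^2$. It therefore equals $-ks^2q$. This proves (\ref{eq:bars}) and (\ref{eq:poly}), and shows that $\bar\rho=1$.

The functions in question are built from $c$, $s$, $\omega$ and the bounded functionals $\tau(\cdot)$ and $\tau(\cdot/A)$. The construction uses finitely many bounded multilinear operations, and negative powers of $1+\nu/d$, $\ip yy$, $\ip y{M^2y}$ and $\rho$. These four scalars are at least $1/C$ at $\omega=0$. This gives the uniform bounds.

By (\ref{eq:b}), $b-\bar b=\ip y{\bar My}/\ip yy+O(\eta^2)$, and (\ref{eq:bexp}) follows from (\ref{eq:gram}). Any of the above functions $F$ satisfies
\[
F(h,\omega)=F(h,0)+\partial_\omega F(0,0)\omega+O(|h|\eta+\eta^2).
\]
At $h=0$ we have $\ip w{fy}=Y[f]$. Hence the linear terms for $\lambda$ and $e[f]$ are $Y[B]/\beta$ and $Y[f]-Y[B](f,B)/\beta$. This proves (\ref{eq:lexp}) and (\ref{eq:eexp}).
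\end{proof}

The next lemma says that a large step cannot join two typical states. It takes the place of an analysis of the acceptance probability.

\begin{lemma}\label{lem:step}
Let $(A_d)$ be spread, let $\Phi=\phi_h$, and suppose that $\hat\eta\le\eta_*$. Then
\[
|s^3c|\le C\hat\eta,\qquad|\Delta S|\le C|sc|\,\hat\eta .
\]
\end{lemma}

\begin{proof}
The values of $e[q]$ at $z$ and at $\kappa\circ\phi_h(z)$ have opposite signs or both vanish. By Lemma \ref{lem:onestep}, both are within $C\hat\eta$ of $-ks^3c\,\sigma^2$. This gives the first bound. The second follows from (\ref{eq:rho}), since $\bar e[1]=0$ and hence $e[1]=O(\eta)$.
\end{proof}

\subsection{The modified potential}

By the first line of (\ref{eq:increments}), the step exactly conserves the quadratic form with matrix $M(c-s\lambda M)^{-1}$, whenever this inverse exists. The matrix depends on the step, but only weakly. We freeze it at $\omega=0$. For $|h|\le h_*$, where $h_*>0$ is a sufficiently small constant, let
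\[
f_h=\frac{\bar M}{1-ks^2\bar M}\in\mathcal A,\qquad W_h(x)=\frac{x^\top f_h\,x}{|x|^2}=(f_h,1)+X[f_h].
\]
The modified potential mentioned in the introduction is $dW_h/2$. By (\ref{eq:poly}), $(1-ks^2\bar M)(1+s^2B)=1-ks^4q$. Multiplying by $f_h$ and using (\ref{eq:poly}) again gives
\begin{equation}\label{eq:fh}
f_h=B/k+s^2q+ks^4qf_h .
\end{equation}
In particular, $f_h=B+O(h^2)$ in $\mathcal A$, and $(f_h,1)=ks^4(q,f_h)=O(h^6)$.

\begin{proposition}\label{prop:W}
Let $|h|\le h_*$ and $\eta\le\eta_*$, and put $\delta=\eta+|h|^3$. For one step of $\phi_h$,
\begin{equation}\label{eq:Wexp}
\Delta W_h=4h^2\,Y[B]\,e[1-q/\beta]+O\bigl(|h|(h^2+\eta)\eta\delta\bigr).
\end{equation}
In particular, $|\Delta W_h|\le C(h^2+|h|\eta)\eta\delta$.
\end{proposition}

\begin{proof}
We have $f_h(c-s\bar\lambda\bar M)=c\bar M$ and $\bar M=M+b-\bar b$. Therefore
\[
f_h(c-s\lambda M)=cM+c(b-\bar b)-s(\lambda-\bar\lambda)f_h\bar M+s\lambda(b-\bar b)f_h .
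\]
Apply (\ref{eq:increments}) to $f=f_h-W_h(x)$ and use $e[M]=0$. This gives the exact identity
\begin{equation}\label{eq:Wexact}
\rho\,\Delta W_h=4sc\,\{b-\bar b-W_h(x)\}\,e[1]-4s^2(\lambda-\bar\lambda)\,e[f_h\bar M]+4s^2\lambda(b-\bar b)\,e[f_h].
\end{equation}
By Lemma \ref{lem:onestep}, $\|e\|=O(\delta)$ and $e[1]=O(\eta)$. We treat the three terms in turn.

In the first term, the contributions of $X[B]$ to (\ref{eq:bexp}) and to $W_h(x)$ cancel, and
\[
b-\bar b-W_h(x)=2hY[B]+O(h^2\eta+\eta^2+h^6).
\]
Hence this term is $8h^2Y[B]e[1]$, up to the error in (\ref{eq:Wexp}).

For the second term, note that $e[B]=(b-1)e[1]=O((h^2+\eta)\eta)$. By (\ref{eq:q}),
\[
e[f_h\bar M]=e[B^2]+O(h^2\delta)=e[q]+\beta e[1]+O((h^2+\eta)\delta).
\]
By (\ref{eq:lexp}), this term is $-4h^2Y[B]\,e[1+q/\beta]$, up to the same error.

The third term is $O(h^2(|h|+\eta)\eta\delta)$. Since $\rho=1+O(|h|\eta)$, the claim follows.
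\end{proof}

\subsection{Several steps}

\begin{lemma}\label{lem:several}
Let $(A_d)$ be spread and let $\Phi=\phi_h^L$. There is $t_*\in(0,h_*]$ such that, if $L|h|\le t_*$ and $\hat\eta\le t_*$, then
\[
L|h|^3\le C\hat\eta,\qquad\eta(\phi_h^j(z))\le\min\{C\hat\eta,\eta_*\}\quad(0\le j\le L).
\]
\end{lemma}

\begin{proof}
Write $\omega_j=\omega(\phi_h^j(z))$, with norm $\eta_j$ and second component $Y_j$. By (\ref{eq:increments}), (\ref{eq:eexp}) and $(q,B)=0$, the second component $Y'$ of $\Omega(h,\omega)$ satisfies
\begin{equation}\label{eq:drift}
Y'[q]=Y[q]-2\sigma^2h^3+O(h^4+|h|\eta+\eta^2).
\end{equation}
By (\ref{eq:increments}) and (\ref{eq:bars}), $\Omega(h,0)=O(|h|^3)$. Let $\Omega_2(h,\omega)=\Omega(h,\Omega(h,\omega))$. Then $\Omega_2(h,0)=O(|h|^3)$. By two applications of (\ref{eq:drift}), the second component of $\Omega_2(h,0)$ takes the value $-4\sigma^2h^3+O(h^4)$ at $q$.

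The transform $\phi_0=\Bounce$ is an involution, so $\Omega_2(0,\omega_j)=\omega_j$. The bound on the mixed derivative of $\Omega_2$ therefore gives
\begin{equation}\label{eq:twosteps}
\omega_{j+2}=\omega_j+\Omega_2(h,0)+O(|h|\eta_j),
\end{equation}
as long as $|h|$ and $\eta_j$ are below a fixed constant. Also $\eta_1\le C(\eta_0+|h|^3)$. Put $r=\eta_0+L|h|^3$. The discrete Gr\"onwall inequality yields $\eta_j\le Cr$ for $j\le L$, with $C$ independent of $t_*\le1$. Since $r\le2t_*$, the required smallness of $\eta_j$ holds by induction if $t_*$ is small.

Now sum (\ref{eq:twosteps}), and use (\ref{eq:drift}) once more if $L$ is odd. We obtain
\[
\bigl|Y_L[q]-Y_0[q]+2\sigma^2Lh^3\bigr|\le C(L|h|+r)r\le3Ct_*r .
\]
Choose $t_*$ so that the right-hand side is at most $\sigma^2r$. Then $\sigma^2L|h|^3\le C\hat\eta$. Hence $r\le C\hat\eta$, and both claims follow.
\end{proof}

\section{Lower bounds for the Weave kernels}\label{sec:lower}

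\begin{theorem}\label{thm:lower}
Consider the Haar-Weave-Metropolis kernel for the target (\ref{eq:target}), where $(A_d)$ is spread.
\begin{enumerate}
\item With $L=1$ and any fixed step sizes $h_d$, the order is at least $d^{5/3}$.
\item There is $t_*>0$ such that, for any fixed $h_d$ and $L_d$ with $L_d|h_d|\le t_*$, the order is at least $\max\{d,\,d^{5/3}L_d^{-2/3}\}$. In gradient evaluations, it is thus at least $d^{5/3}L_d^{1/3}$.
\item With $L=1$ and any random step sizes, the order is at least $d^{4/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For test functions with $|F|\le1$, we prove bounds of the form $|\Delta F|\le K\hat\eta^p$ with $K\ge1$. It suffices to do so when $\hat\eta$ is below a fixed constant, since otherwise $|\Delta F|\le2\le C\hat\eta^p$. Lemma \ref{lem:moments} then gives $\Dir(F)\le CK^2d^{-p}$.

We begin with the second part. Sum Proposition \ref{prop:W} along the trajectory and use Lemma \ref{lem:several}. Since $Lh^2=L^{1/3}(L|h|^3)^{2/3}$, the total change of $W_h$ satisfies
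\[
|\Delta W_h|\le C(Lh^2\hat\eta^2+L|h|\hat\eta^3)\le CL^{1/3}\hat\eta^{8/3}.
\]
Thus $F=\tanh(\sqrt d\,X[f_h])$ has
\[
\Dir(F)\le Cd\,L^{2/3}d^{-8/3}=CL^{2/3}d^{-5/3}.
\]
By the formula for $X$ in the proof of Lemma \ref{lem:moments} and Lyapunov's central limit theorem, $\sqrt d\,X[f_h]$ is asymptotically centred normal, with variance
\[
2\tau\bigl(\{f_h-(f_h,1)\}^2/A^2\bigr)=2\tau(B^2/A^2)+O(h^2).
\]
This is bounded, and it is at least $\beta/\Lambda$ if $h_*$ is small. Hence $\Var F\ge1/C$. Lemma \ref{lem:criteria} and Theorem \ref{thm:universal} give the second part.

Next let $L=1$. Since $U$ is even, $\phi_{h+\pi}=\phi_h$, and we may assume that $|h|\le\pi/2$. If $|h|\le t_*$, we use the test function above. If $|h|>t_*$, then $|s|\ge1/C$, so Lemma \ref{lem:step} gives $|sc|\le C\hat\eta$ and $|\Delta S|\le C\hat\eta^2$. In this case $\Dir(\tanh S)\le Cd^{-2}$. This proves the first part.

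Finally, $|sc|\le|s^3c|^{1/3}$ for every $h$, so Lemma \ref{lem:step} gives $|\Delta S|\le C\hat\eta^{4/3}$. Hence $\Dir(\tanh S)\le Cd^{-4/3}$ uniformly in $h$. This test function does not depend on $h$, so the bound can be averaged over the step size. This proves the third part.
\end{proof}

\begin{remark}[No bounce]\label{rem:mpcn}
For \textsc{mpcn}, the identities (\ref{eq:ends})--(\ref{eq:rho}) hold with $\lambda=0$ and $u=w$. By (\ref{eq:gram}), $e[B]=sc\beta+O(\eta)$ and $e[1]=O(\eta)$. The sign argument of Lemma \ref{lem:step}, with $B$ in place of $q$, gives $|sc|\le C\hat\eta$ and $|\Delta S|\le C\hat\eta^2$ for small $\hat\eta$. Hence \textsc{mpcn} has order at least $d^2$ whenever $\beta\ge1/C$, for any fixed or random step size.
\end{remark}

The modified potential is due to the bounce, and it is present without heavy tails or the Haar mixture.

\begin{theorem}\label{thm:normal}
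Let $\Pi=\mathcal N_d(0,A^{-1})$, where $(A_d)$ is spread and has spectrum in $[\Lambda^{-1},\Lambda]$. No normalisation of $\tau(1/A)$ is assumed. The Weave-Metropolis kernel with $L=1$ and any fixed step sizes $|h_d|\le\pi/4$ has order at least $d^{5/3}$.
\end{theorem}

\begin{proof}
Now $U(x)=x^\top Bx/2$, so $M=B$. Normalise inner products by $d$ instead of $|x|^2$, and let $\omega=(X,Y,V)$. The proofs of (\ref{eq:symmetry}) and Lemma \ref{lem:moments} apply with $x=A^{-1/2}G$ and $v=G'$. The identities (\ref{eq:lambda})--(\ref{eq:increments}) and (\ref{eq:gram}) are unchanged.

Since $(A_d)$ is spread, $(B,B)\ge1/C$. Hence $\lambda$ and $e$ are uniformly Lipschitz in $\omega$ near $0$. Let $k=(B,B)/\tau(B^2D)\in[\Lambda^{-1},\Lambda]$. Then $1/k=1+s^2(B^2,B)/(B,B)$, and substitution gives
\[
\bar\lambda=ksc,\qquad\bar e[f]=-ks^3c\,(f,\tilde q),\qquad\tilde q=B^2-\frac{(B^2,B)}{(B,B)}B .
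\]
The polynomial $\tilde q$ is monic and quadratic, so $(\tilde q,\tilde q)\ge1/C$. As in Lemma \ref{lem:step}, $|s^3c|\le C\hat\eta$ when $\hat\eta$ is small, and this bound is trivial otherwise. For $|h|\le\pi/4$ it gives $|h|^3\le C\hat\eta$.

If $|h|\ge h_*$, then $\E[\alpha]\le C\E[\alpha\hat\eta^4]\le Cd^{-2}$, and we take $F=\tanh(\sqrt d\,X[B])$. If $|h|<h_*$, let $f_h=B/(1-ks^2B)$. Since $e[B]=0$, for small $\hat\eta$ we have
\[
\ip{x'}{f_hx'}-\ip x{f_hx}=-4s^2(\lambda-\bar\lambda)\,e[f_hB]=O\bigl(h^2\eta(\eta+|h|^3)\bigr)=O(\hat\eta^{8/3}),
\]
and we take $F=\tanh(\sqrt d\,X[f_h])$. In both cases $\Dir(F)\le Cd^{-5/3}$, and $\Var F\ge1/C$ by the central limit theorem. Lemma \ref{lem:criteria} applies.
\end{proof}

For comparison, suppose that the Hessian of the negative log-density has spectrum in $[\Lambda^{-1},\Lambda]$. By \citet[Theorem 1]{ALPW24}, random-walk Metropolis with proposal variance $1/(\Lambda d)$ then has spectral gap at least $1/(Cd)$. On the targets of Theorem \ref{thm:normal} it therefore has order at most $d$.

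\section{Attaining the lower bounds}\label{sec:upper}

In this section the target is (\ref{eq:target}) with $m\ge2$ blocks. We write $x^{(i)}$ for the component of $x$ in the $i$th eigenspace of $A$. To reach the bound of Theorem \ref{thm:universal} for $m\ge3$, we reflect in more than one direction. Reflections of higher rank are considered for the Hug transform in \citet{AS}.

\begin{definition}[Krylov Weave transform]
Let
\[
\mathcal K(y)=\operatorname{span}\{y,Ay,\dots,A^{m-1}y\}\cap y^\perp .
\]
The transform $\psi_h$ is obtained from $\phi_h$ by letting the bounce at $y$ change the sign of the component of the velocity in $\mathcal K(y)$.
\end{definition}

For each $y$ this bounce is an orthogonal involution of the velocity, so $\psi_h$ is admissible. If all $y^{(i)}$ are non-zero, the span in the definition is that of $y^{(1)},\dots,y^{(m)}$. By (\ref{eq:b}) it is also spanned by $y,\xi(y),\xi(\xi(y)),\dots$, so that $\psi_h$ costs $m-1$ gradient evaluations.

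\subsection{The chain of block norms}

The inner product $(\cdot,\cdot)$ is now that of the weights $p_i/a_i$ on the points $a_i$, and it does not depend on $d$. Let $q_0,\dots,q_{m-1}$ be its orthonormal polynomials. Thus $q_0=1$, $q_1=B/\sqrt\beta$ and, if $m\ge3$, $q_2=q/\sigma$. The norms $|x^{(i)}|$ are in one-to-one correspondence with the vector $\zeta(x)\in\R^m$ given by
\[
\zeta_0=S(x),\qquad\zeta_j=\sqrt d\,X[q_j]=\sqrt d\,\ip x{q_jx}\quad(1\le j<m).
\]
Below, $\mathcal C$ denotes an arbitrary compact subset of $\R^m$. Constants, and the meaning of large $d$, may depend on $\mathcal C$ and on the chosen step size rule.

\begin{lemma}\label{lem:density}
The laws of $\zeta(x)$ under $\Pi$ are tight, and their densities lie between $1/C$ and $C$ on $\mathcal C$. If $\zeta(x),\zeta(x')\in\mathcal C$, then $|\Delta U|\le C(|\Delta\zeta_0|+\sqrt d\,|\Delta\zeta_1|)$.
\end{lemma}

\begin{proof}
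Tightness follows from Lemma \ref{lem:moments} and the convergence of $S$. Let $t_i=d^{-1/2}\sum_{j\ge1}\zeta_jq_j(a_i)$, so that $|x^{(i)}|^2=de^{\zeta_0}(p_i/a_i)(1+t_i)$. Let $\bar t=\sum_ip_it_i=\sqrt{\beta/d}\,\zeta_1$. Using polar coordinates in each block, we find that the density of $\zeta$ is proportional to
\[
e^{-\nu\zeta_0/2}\,\bigl(1+\bar t+\nu e^{-\zeta_0}/d\bigr)^{-(\nu+d)/2}\prod_i(1+t_i)^{p_id/2-1}.
\]
This converges locally uniformly to
\[
\exp\Bigl\{-\frac\nu2(\zeta_0+e^{-\zeta_0})-\frac d4\Bigl(\sum_ip_it_i^2-\bar t^{\,2}\Bigr)\Bigr\},
\]
which is a positive continuous function of $\zeta$ that does not depend on $d$. By tightness, the normalising constants are bounded above and below. The last claim follows from
\[
U=\frac{\nu+d}2\log\bigl(1+\bar t+\nu e^{-\zeta_0}/d\bigr)+\frac\nu2\zeta_0+\text{const}.\qedhere
\]
\end{proof}

For $m\ge3$ and $\theta\in\R^m$, put $\Gamma_h(\theta)=\sum_{j\ge1}(f_h,q_j)\theta_j$. Then $\Gamma_h(\Delta\zeta)=\sqrt d\,\Delta W_h$. By (\ref{eq:fh}),
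\begin{equation}\label{eq:Gamma}
(f_h,q_1)=\sqrt\beta+O(h^2),\qquad(f_h,q_2)=\sigma h^2+O(h^4),\qquad(f_h,q_j)=O(h^4)\quad(j\ge3).
\end{equation}
We consider two cases, each with an invertible linear map $J$ that rescales the increments.
\begin{enumerate}
\item[(a)] $m\ge3$ and $\Phi=\phi_h$, where $h=\ell d^{-1/6}$ for a constant $\ell>0$. Here $J=J_h$ is given by
\[
J_h\theta=\bigl(\sqrt d\,\theta_0/h,\;\sqrt d\,\Gamma_h(\theta)/h^2,\;\theta_2/h,\dots,\theta_{m-1}/h\bigr).
\]
\item[(b)] $h\in(0,\pi/4)$ is constant, and either $\Phi=\psi_h$, or $m=2$ and $\Phi=\phi_h$. Here $J\theta=\sqrt d\,\theta$.
\end{enumerate}
In both cases $|J^{-1}|\to0$.

\begin{lemma}\label{lem:minor}
In each case there is an open ball $\mathcal B\subset\R^m$, independent of $d$ and $\mathcal C$, such that the following hold for every $x$ with $\zeta(x)\in\mathcal C$.
\begin{enumerate}
\item For every Borel set $E\subset\mathcal B$, $P(x,\{x':J(\zeta(x')-\zeta(x))\in E\})\ge\operatorname{Leb}(E)/C$.
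\item With probability at least $1/C$, the chain moves to a point $x'$ such that, for every $i$, the angle $\vartheta_i$ between $x^{(i)}$ and $x'^{(i)}$ satisfies $\sin^2\vartheta_i\ge h^2/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Conditioning.} In (\ref{eq:representation}), let $n_i$ be the coordinate of $G'^{(i)}$ along $x^{(i)}$, and let $R_i=|G'^{(i)}|^2-n_i^2$. Given $x$, the vector $n\sim\mathcal N_m(0,I_m)$ is independent of $(\chi_d,R_1,\dots,R_m)$. Fix the latter variables in the event
\[
|\chi_d^2-d|+\sum_i|R_i-p_id|\le C\sqrt d,
\]
which has probability at least $1/2$ for a suitable $C$. For $n$ in a bounded set we then have $\eta=O(d^{-1/2})$ and
\[
\sqrt d\,Y[q_j]=\tilde n_j+o(1),\qquad\sqrt d\,V[1]=\tilde v+o(1).
\]
Here $\tilde n_j=\sum_iq_j(a_i)(p_i/a_i)^{1/2}n_i$ is an orthogonal transform of $n$, and $\tilde v=\sqrt d\,(\sum_iR_i/\chi_d^2-1)$ is bounded and does not depend on $n$. All errors in this proof are uniform in $x$ and in the variables that we have fixed.

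\emph{Increments in case (a).} Let $Z_j=\tilde n_j$ for $j\ne2$, and let $Z_2=\tilde n_2-\ell^3\sigma$. By (\ref{eq:eexp}), $\sqrt d\,e[q_j]=Z_j+o(1)$ for $j\ne1$. We use (\ref{eq:rho}) for $\zeta_0$, Proposition \ref{prop:W} for $\Gamma_h(\zeta)$, and (\ref{eq:increments}) for $\zeta_j$ with $j\ge2$. Since $\delta=O(d^{-1/2})$ and $(h^2+\eta)/h\to0$, we obtain $J\Delta\zeta=\Psi(Z)+o(1)$, where
\[
\Psi(Z)=4\bigl(Z_0,\;\sqrt\beta\,Z_1(Z_0-\sigma Z_2/\beta),\;Z_2,\dots,Z_{m-1}\bigr).
\]

\emph{Increments in case (b).} Let $u$ be the part of $w$ that the bounce leaves unchanged, and let $e[f]=\ip u{fy}$. For both transforms, $w-u=Hy$ for a polynomial $H$ in $A$, and (\ref{eq:ends}) and (\ref{eq:increments}) hold with $H$ in place of $\lambda M$. Put $\varepsilon=e[1]/\ip yy$. We claim that, for bounded $f$,
\begin{equation}\label{eq:eps}
\varepsilon=\cos(2h)\,Y[1]+sc\,V[1]+O(\eta^2),\qquad e[f]=\varepsilon\ip y{fy}+O(\eta^3).
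\end{equation}
For $\psi_h$ we have $e[1]=\ip wy$, so the first relation follows from (\ref{eq:gram}) and $X[1]=0$. The second holds exactly, because $u\perp\mathcal K(y)$. For $\phi_h$, (\ref{eq:b}) gives $\ip y{My}=O(\eta^2)$, and hence the first relation. The second then holds for $f=1$ and for $f=M$. When $m=2$, these two span all functions on the spectrum.

Since $(c-sH)y=x+su$, it follows from (\ref{eq:increments}) and (\ref{eq:eps}) that
\[
\ip{x'}{fx'}-\ip x{fx}=4s\varepsilon\bigl(c\ip x{fx}+sY[f]+s\varepsilon\ip y{fy}\bigr)+O(\eta^3).
\]
Apply this to $f=1$ and to $f=q_j-\ip x{q_jx}$. Let $Z_0=\cos(2h)\tilde n_0+sc\,\tilde v$, and let $Z_j=\tilde n_j+\tau(q_jD)Z_0$ for $j\ge1$. We obtain $J\Delta\zeta=\Psi(Z)+o(1)$, where
\[
\Psi(Z)=4sZ_0\,(c,\;sZ_1,\dots,sZ_{m-1}).
\]

\emph{The density.} In both cases $Z$ is an affine function of $n$, with a fixed invertible linear part and a bounded shift. Its density is therefore at least $1/C$ on the unit ball around $Z^*=(1,0,\dots,0)$. The derivative of the polynomial map $\Psi$ at $Z^*$ is invertible.

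The convergence of $J\Delta\zeta$ to $\Psi$ also holds in $C^1$ on this ball. Indeed, the quantities in (\ref{eq:gram}) are polynomials of degree at most two in $Z$. To compute $\rho$ and $\Delta\zeta_j$ for $j\ge1$, we divide only by $\ip yy$, $\ip y{M^2y}$, $\ip{y^{(i)}}{y^{(i)}}$ and $\rho$, and each of these tends uniformly to a positive constant. Thus the rescaled increments, with $\rho-1$ in place of $\Delta\zeta_0=\log\rho$, are ratios of polynomials of bounded degree whose denominators tend to positive constants. Their numerators then converge uniformly too. For polynomials of bounded degree, uniform convergence on a ball implies $C^1$ convergence. Passing from $\rho-1$ to $\log\rho$ multiplies the derivative by $1/\rho\to1$.

By the inverse function theorem there are balls $\mathcal B_0\ni Z^*$ and $\mathcal B\ni\Psi(Z^*)$, depending only on $\Psi$, with the following property. For large $d$, the map $Z\mapsto J\Delta\zeta$ is injective on $\mathcal B_0$, has bounded Jacobian there, and its image covers $\mathcal B$. On $\mathcal B_0$ we have $\Delta\zeta_1=O(d^{-1/2})$; in case (a) this follows from (\ref{eq:Gamma}) and $h^3=O(d^{-1/2})$. Hence $\alpha\ge1/C$ there by Lemma \ref{lem:density}. A change of variables proves the first claim.

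\emph{The angles.} Put $H=\lambda M$ in case (a), and let $Z\in\mathcal B_0$. Since $x'=x+2s(w-Hy)$, the part of $x'^{(i)}$ orthogonal to $x^{(i)}$ has length
\[
2s\,|c-sH(a_i)|\,|x|\sqrt{R_i}/\chi_d .
\]
Take the inner product of $(c-sH)y=x+su$ with $y^{(i)}$. As $\ip u{y^{(i)}}=O(d^{-1/2})$, this gives $c-sH(a_i)=c/(c^2+s^2a_i)+o(1)$. The length above is therefore at least $h|x|/C$, whereas $|x'^{(i)}|\le2|x|$. This proves the second claim.
\end{proof}

\subsection{Exact orders}

\begin{theorem}\label{thm:upper}
Let the target be (\ref{eq:target}), where $(A_d)$ has $m$ blocks.
\begin{enumerate}
\item If $m\ge3$, the Haar-Weave-Metropolis kernel with $L=1$ and $h=\ell d^{-1/6}$ has order $d^{5/3}$ for every constant $\ell>0$.
\item If $m\ge3$, the same kernel has order $d^{4/3}$ when $h$ equals $d^{-1/6}$ or $2d^{-1/6}$ with probability $1/2$ each.
\item Let $h\in(0,\pi/4)$ be constant. If $m\ge2$, the augmented Haar--Metropolis kernel with transform $\psi_h$ has order $d$. If $m=2$, so does the Haar-Weave-Metropolis kernel with $L=1$.
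\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{thm:universal} and \ref{thm:lower}. Let $T_d$ be the asserted order, and let $F=F_d$ satisfy $|F|\le1$ and $T_d\Dir(F)\to0$. By Lemma \ref{lem:criteria}, it suffices to prove that $\Var F\to0$.

The target and the kernels are invariant under the group $\mathcal O=\prod_iO(p_id)$. Write $F=F_0+F_1$, where $F_0=\varphi\circ\zeta$ is the average of $F$ over $\mathcal O$. Averaging is an orthogonal projection that commutes with $P$, so $\Dir(F)=\Dir(F_0)+\Dir(F_1)$.

\emph{Step 1: the directions.} On the sphere $\mathbb S^{n-1}$ with $n\ge3$, consider the operator that averages over the points at angle $\vartheta$. By the Funk--Hecke formula and Laplace's integral representation \citep[Chapter 2]{AH}, its eigenvalue on the harmonics of degree $j$ is $\E(\cos\vartheta+\mathrm it\sin\vartheta)^j$, where $t$ is a coordinate of a uniform point on $\mathbb S^{n-2}$. For $j\ge1$, the modulus of this eigenvalue is at most
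\[
\Bigl(\cos^2\vartheta+\frac{\sin^2\vartheta}{n-1}\Bigr)^{1/2}\le1-\frac{\sin^2\vartheta}4 .
\]
Condition the stationary pair $(x_0,x_1)$ on its $\mathcal O$-orbit, that is, on $\zeta(x_0)$, $\zeta(x_1)$ and the angles $\vartheta_i$. The pairs of block directions are then independent, and each is uniform among the pairs at angle $\vartheta_i$. Both $F_1(x_0)$ and $F_1(x_1)$ have conditional mean zero. Their conditional correlation is therefore at most $1-\gamma$, where $\gamma=\min_i\sin^2\vartheta_i/4$. Consequently,
\[
2\Dir(F_1)\ge\E\bigl[\gamma\,\E[F_1(x_0)^2\mid\zeta(x_0)]\bigr]\ge\frac{h^2}C\,\E\bigl[F_1(x_0)^2\,1\{\zeta(x_0)\in\mathcal C\}\bigr]
\]
by the second claim of Lemma \ref{lem:minor}. For the mixture, $h$ may be either step size. Since $h^{-2}\le CT_d$ and $|F_1|\le2$, tightness gives $\E[F_1^2]\to0$.

\emph{Step 2: small translations.} We claim that there is $r_1>0$ such that, for every $\mathcal C$,
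\begin{equation}\label{eq:shift}
\int_{\mathcal C}\{\varphi(\zeta+\theta)-\varphi(\zeta)\}^2\dif\zeta\le C\Dir(F)
\end{equation}
whenever $|\theta|\le r_1T_d^{-1/2}$. By Lemmas \ref{lem:density} and \ref{lem:minor},
\[
\int_{\mathcal C}\int_{\mathcal B}\{\varphi(\zeta+J^{-1}t)-\varphi(\zeta)\}^2\,\dif t\,\dif\zeta\le C\Dir(F).
\]
For the mixture this holds for each of the two step sizes. Let $2r$ be the radius of $\mathcal B$, and let $|J\theta|\le r$. We have
\[
\varphi(\zeta+\theta)-\varphi(\zeta)=\{\varphi(\zeta+J^{-1}t)-\varphi(\zeta)\}-\{\varphi(\zeta+\theta+J^{-1}(t-J\theta))-\varphi(\zeta+\theta)\}.
\]
Square this identity, average over $t$ in the concentric ball of radius $r$, and apply the preceding bound on a larger compact set. This proves (\ref{eq:shift}) whenever $|J\theta|\le r$.

In the first part of the theorem $|J|\le Cd^{5/6}$, and in the third $|J|=d^{1/2}$. The claim follows for these two parts.

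In the second part, let $h_1=d^{-1/6}$, $h_2=2h_1$ and $|\theta|\le r_1d^{-2/3}$. We split $\theta$ into two translations, each along a level set of one of the two modified potentials. Let $\theta''$ be the vector supported on the coordinates $1$ and $2$ that solves
\[
\Gamma_{h_1}(\theta'')=\Gamma_{h_1}(\theta),\qquad\Gamma_{h_2}(\theta'')=0 .
\]
By (\ref{eq:Gamma}), this system has bounded coefficients and determinant $(3\sigma\sqrt\beta+o(1))d^{-1/3}$. Hence $|\theta''|=O(d^{-1/3})$. The vector $\theta'=\theta-\theta''$ satisfies $\Gamma_{h_1}(\theta')=0$. Therefore
\[
|J_{h_1}\theta'|\le r_1+O(d^{-1/6}),\qquad|J_{h_2}\theta''|=O(d^{-1/6}).
\]
For small $r_1$, (\ref{eq:shift}) thus holds for $\theta'$ and for $\theta''$ on every compact set. By the triangle inequality it holds for $\theta$.

\emph{Step 3: conclusion.} A vector $\theta\in\mathcal C-\mathcal C$ is the sum of $O(T_d^{1/2})$ equal vectors of length at most $r_1T_d^{-1/2}$. Apply (\ref{eq:shift}) on a larger compact set, together with the triangle inequality in $L^2$, and then integrate over $\theta$. This gives
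\[
\int_{\mathcal C}\int_{\mathcal C}\{\varphi(\zeta')-\varphi(\zeta)\}^2\,\dif\zeta\,\dif\zeta'\le CT_d\Dir(F)\longrightarrow0 .
\]
Since $|\varphi|\le1$, Lemma \ref{lem:density} yields $\Var F_0\to0$. Together with Step 1, this shows that $\Var F\to0$.
\end{proof}

\section{Discussion}

For Student targets with at least three blocks, the bounce lowers the order of the Haar mixture kernel from at least $d^2$ to $d^{5/3}$. This supports the use of the gradient proposed by \citet{KS}. It also shows how much room is left: a random step size gains a factor $d^{1/3}$, a better transform gains another factor $d^{1/3}$, and no admissible transform gains more. The case of two blocks is exceptional because the quadratic $q$ vanishes on the spectrum. With a single block the gradient is radial, and (\ref{eq:rho}) shows that $|x|$ never changes, as \citet{LS} observed for the Hug kernel.

There is a consequence for tuning. The kernels in the first two parts of Theorem \ref{thm:upper} have step sizes of the same order and non-vanishing acceptance rates, yet their orders differ. Tuning by the acceptance rate cannot detect this difference. Randomising the step size costs no extra gradient evaluation, and for these targets two values suffice to obtain the best order available with one bounce.

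We end with the limits of the analysis. Our criterion concerns the worst bounded integrand, and particular integrands may converge faster. The upper bounds concern stationary chains at a fixed accuracy, and they do not assert a spectral gap. They are proved only for block spectra, and we do not know whether the three exponents are attained for every spread sequence. Finally, for $L>1$ with $L|h|>t_*$ or with a random step size, we have proved only the bound of Theorem \ref{thm:universal}.

\end{document}
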